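\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\av}{\mathrm{av}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[A depth threshold for neural networks]{A depth threshold for concentration in multilayer feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Koponen has proved that the output of a feedforward neural network of fixed depth, with $n$ independent and identically distributed inputs, concentrates at a constant if the incoming weights of every neuron follow a prescribed distribution. We ask how deep the network may be when nothing is known about how these weights are arranged. For smooth networks built from averages, maxima and minima, whose limit values approach an attracting fixed point, the answer is governed by a number $\kappa$. For averages, $\kappa$ is the mean absolute deviation about the median of the sensitivities of the connections. If $\kappa<1$, concentration holds at every depth. If $\kappa>1$ and the distributions are followed with accuracy $n^{-1/2}$, it breaks down at depth $\log n/(2\log\kappa)+O(1)$, or at depth $(\log n-\log\log n)/(2\log\kappa)+O(1)$ if the third layer uses a maximum or minimum. Below the threshold we determine, to leading order, the best exponent in the concentration bound.
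\end{abstract}

\maketitle

\section{Introduction}

\noindent
A large neural network (NN) has too many weights to be inspected one by one, so it is useful to know what can be concluded from summaries of them. Koponen \cite{Kop} studied one such summary, the distribution of the incoming weights of each neuron. She considers fully connected feedforward NNs with $\rho$ layers, polynomial width, one output neuron, and $n$ independent and identically distributed inputs. The weights entering each neuron of layer $i$ approximately follow a density $W_i$, and the neurons use continuous aggregation functions. She proves that the output is within $\eps$ of a number $\psi_\rho$ with probability at least $1-e^{-cn}$. The number $\psi_\rho$ does not depend on the \emph{wiring}, by which we mean the way in which the weights are assigned to the connections.

In that theorem $\rho$ is fixed and $c$ is unspecified. We ask:
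\begin{quote}
\emph{Up to which depth do the distributions of the weights determine the output, whatever the wiring, and what is the best exponent $c$ up to that depth?}
\end{quote}

Two answers suggest themselves. The limits satisfy a recursion $\psi_i=T_i(\psi_{i-1})$, so one may guess that the derivatives of the maps $T_i$ decide the matter. One may also guess that the worst wiring attains the product of the Lipschitz constants of the layers. In general both guesses are wrong. Two neurons with the same weights can arrange them in opposite ways, and thereby amplify a small difference between two halves of the previous layer. The recursion does not see this. On the other hand, both neurons have to work with the same two halves, and this keeps the amplification below the Lipschitz constant.

\medskip
\noindent
{\bf Main result, informally.} {\em
Consider smooth, nondegenerate NNs in which the second layer takes averages and all later layers have the same design. Suppose that $\psi_i$ tends to an attracting fixed point. At that point let $d(w)$ be the sensitivity of a neuron, through averages, to a connection of weight $w$. Let $e^+$ and $e^-$ be its sensitivities through the maximum and the minimum, and put
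\[
\kappa:=\min_{z\in\mathbb R}\int|d(w)-z|\,W(w)\,dw+|e^+|+|e^-|.
\]
\begin{enumerate}
\item If $\kappa<1$, the output concentrates at every depth, with an exponent that does not depend on the depth.
\item Suppose that $\kappa>1$ and that the weights follow their distributions with accuracy $n^{-1/2}$. Then all NNs with at most $\bar\rho_n$ layers concentrate if and only if
\[
\frac{\log n}{2\log\kappa}-\bar\rho_n\to\infty .
\]
If the third layer is sensitive to its maximum or minimum, then $\log n$ is replaced by $\log n-\log\log n$.
\item Below this threshold, the largest probability, over all wirings, of a deviation by $\eps$ is
\[
\exp\Big(-(1+O(\eps))\frac{\eps^2n}{2V_\rho}\Big),
\]
where $V_\rho$ is given by an explicit formula and has order $\kappa^{2\rho}$.
\end{enumerate}}

\medskip
\noindent
The precise statements, in Section~\ref{networks}, allow the design to vary from layer to layer. At fixed depth, (3) gives the best constant in Koponen's theorem for smooth NNs, to leading order in $\eps$. The NNs that attain it have two kinds of neurons in each layer, and all neurons of a layer have exactly the same list of weights up to order. Sorting the weights therefore cannot distinguish them from harmless NNs.

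\subsection*{Related work and further research}

The closest work is \cite{Kop}, whose model we use. Convergence to a constant for graph neural networks of fixed depth is proved in \cite{ABCF}. For independent random weights, the effect of depth is described by the transition between order and chaos in \cite{Poole,Sch}. For bounds with explicit dependence on depth, and for large deviations, in that setting see \cite{Celli,Macci}. These works concern random weights, whereas ours are deterministic and only the input is random. For deterministic weights the usual tool is the product of the operator norms of the layers \cite{Sze}. Example~\ref{tanh} shows that it gives the wrong threshold.

Several ideas come from other subjects. Separating perturbations along and across the diagonal is standard in the theory of synchronization \cite{PC,LAJ}. The bound of the oscillation by $\kappa$ in one step is a form of Dobrushin's ergodicity coefficient \cite{Dob}. The difference between the upper and lower half of a row of a matrix occurs in the eigenvalue bounds of \cite{BS}. What is added here is the exact optimization over all wirings of any number of layers, including maxima and minima, and its transfer to the nonlinear NN with random input.

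Our smoothness assumptions are stronger than the continuity assumed in \cite{Kop}. We do not settle the borderline case $\kappa=1$, activation functions with a kink at the limit value, or the threshold when the second layer takes a maximum.

\subsection*{Preliminaries}

For vectors, $\|\cdot\|$ is the maximum norm. For matrices it is the corresponding operator norm, that is, the largest $\ell_1$-norm of a row. The $b$th unit row vector is $\one_b$. The \emph{distance} between two probability measures is their $1$-Wasserstein distance, and the distribution of a finite list is its empirical measure. The letters $c,C$ and $\theta<1$ denote positive constants that may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

Part (a) of the next lemma is McDiarmid's inequality \cite{McD}, and part (b) is \cite[Theorem~1.1]{KR} after rescaling.

\begin{lem}\label{tails}
Let $X_1,\dots,X_n$ be independent and let $x>0$.
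\begin{enumerate}
\item[(a)] If $Z=Z(X_1,\dots,X_n)$ changes by at most $\beta$ when one variable is changed, then $\PP(Z\ge\EE Z+x)\le\exp(-2x^2/(n\beta^2))$.
\item[(b)] Let $Z$ be the supremum of countably many sums $\sum_ks_k(X_k)$. Suppose that each sum has variance at most $v$, with $\EE s_k(X_k)=0$ and $|s_k|\le\beta$. Then
\[
\PP(Z\ge\EE Z+x)\le\exp\Big(-\frac{x^2}{2v+\beta(4\EE Z+3x)}\Big).
\]
\end{enumerate}
\end{lem}

\section{Aggregation functions}\label{aggregation}

\noindent
All values and weights lie in $[-1,1]$. The larger intervals allowed in \cite{Kop} reduce to this one by rescaling.

\begin{defin}
A \emph{smooth aggregation function} is a function of finite lists $\bar q$ of the form
\[
F(\bar q)=h\big(\av f_1(\bar q),\dots,\av f_\ell(\bar q),\max\bar q,\min\bar q\big).
\]
Here $f_l:[-1,1]\to[-1,1]$ and $h:[-1,1]^{\ell+2}\to[-1,1]$ are $C^2$, and $\av f(\bar q)$ is the average of the numbers $f(q_j)$. We call $F$ \emph{averaging} if $h$ does not depend on its last two arguments.
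\end{defin}

\noindent
This includes the average, maximum and minimum, which are the basic examples in \cite{Kop}, and their compositions with smooth activation functions.

A \emph{design} for a layer is a triple $(W,g,F)$, where $W$ is a bounded probability density on $[-1,1]$, $g:[-1,1]^2\to[-1,1]$ is $C^2$, and $F$ is a smooth aggregation function. Let $J$ be the convex hull of the support of $W$. The \emph{limit map} of the design is
\[
T(v):=h\Big(\Big(\int f_l(g(v,w))W(w)\,dw\Big)_{l\le\ell},\ \max_{w\in J}g(v,w),\ \min_{w\in J}g(v,w)\Big).
\]
Fix $\psi\in[-1,1]$. If $F$ is not averaging, we assume that
\begin{equation}\label{monotone}
|\partial_2g(\psi,w)|\ge c_0>0\qquad\text{for all }w\in J,
\end{equation}
and we let $w^+$ and $w^-$ be the endpoints of $J$ at which $g(\psi,\cdot)$ is largest and smallest. With the derivatives of $h$ taken at the point that occurs in $T(\psi)$, define the \emph{sensitivities}
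\begin{gather*}
d(w):=\sum_{l\le\ell}\partial_lh\cdot f_l'(g(\psi,w))\,\partial_1g(\psi,w),\\
e^+:=\partial_{\ell+1}h\cdot\partial_1g(\psi,w^+),\qquad e^-:=\partial_{\ell+2}h\cdot\partial_1g(\psi,w^-).
\end{gather*}
If $F$ is averaging, put $e^+=e^-=0$. Finally, let
\begin{equation}\label{a and kappa}
\begin{split}
a&:=\int d(w)W(w)\,dw+e^++e^-=T'(\psi),\\
\kappa&:=\min_{z}\int|d(w)-z|W(w)\,dw+|e^+|+|e^-|.
\end{split}
\end{equation}

\begin{defin}
A list of weights is \emph{$\alpha$-accurate} if it lies in $J$ and its distribution is within distance $\alpha$ of $W$. If $F$ is not averaging, we also require an entry within $\alpha$ of each endpoint of $J$.
\end{defin}

\begin{lem}\label{one neuron}
Let $(w_1,\dots,w_m)$ be $\alpha$-accurate, where $\alpha\le1$. Let $\psi+x_j\in[-1,1]$ for all $j$, and put $r=\|x\|$. There are probability vectors $\nu^+,\nu^-$ such that
\begin{multline*}
F\big(g(\psi+x_1,w_1),\dots,g(\psi+x_m,w_m)\big)\\
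=T(\psi)+\frac1m\sum_jd(w_j)x_j+e^+\langle\nu^+,x\rangle+e^-\langle\nu^-,x\rangle+O(r^2+\alpha).
\end{multline*}
If $F$ is not averaging, $\nu^\pm$ is carried by the indices with $|w_j-w^\pm|\le C_1(r+\alpha)$. The constants depend only on $\ell$, $c_0$ and the $C^2$-norms.
\end{lem}

\begin{proof}
Each average is expanded by Taylor's formula, with error $O(r^2)$. Its constant term is within $O(\alpha)$ of the corresponding integral.

For the maximum, choose $j_0$ with $|w_{j_0}-w^+|\le\alpha$, and let $j_1$ be an index at which the maximum is attained. Comparing these two indices and using \eqref{monotone} gives $|w_{j_1}-w^+|\le C_1(r+\alpha)$. We may assume that $r$ is small, since otherwise the error term absorbs everything. Then each $g(\psi+x_j,\cdot)$ is monotone on $J$, so
\[
g(\psi+x_{j_0},w^+)-C\alpha\le\max_jg(\psi+x_j,w_j)\le g(\psi+x_{j_1},w^+).
\]
Hence the maximum equals $g(\psi,w^+)+\partial_1g(\psi,w^+)\langle\nu^+,x\rangle+O(r^2+\alpha)$ for a probability vector $\nu^+$ on $\{j_0,j_1\}$. The minimum is treated in the same way. Now apply Taylor's formula to $h$.
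\end{proof}

\section{Representation of deep networks}\label{networks}

\noindent
An \emph{architecture} consists of a probability measure $\mu$ on $[-1,1]$, a polynomial $\zeta$ with $\zeta(n)\ge2n$, and designs $(W_i,g_i,F_i)$ for all $i\ge2$. From now on constants may depend on the architecture. They never depend on $n$, the depth, the wiring or $\eps$.

\begin{enumerate}
\item[(A1)] The number $\ell$, the $C^2$-norms of $g_i,h_i,f_{i,l}$, and the suprema of the $W_i$ are bounded independently of $i$. The function $F_2$ is averaging.
\end{enumerate}

\noindent
Let $\psi_2$ be the value of $h_2$ at the point $\big(\iint f_{2,l}(g_2(x,w))\,\mu(dx)W_2(w)\,dw\big)_{l\le\ell}$. For $i\ge3$ let $\psi_i:=T_i(\psi_{i-1})$. With the derivatives of $h_2$ taken at the same point, put
\[
\phi(x,w):=\sum_l\partial_lh_2\cdot f_{2,l}(g_2(x,w)),\qquad
\phi_0(w):=\int\phi(x,w)\,\mu(dx),
\]
and let $\xi_w:=\phi(\cdot,w)-\phi_0(w)\in L^2(\mu)$.

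\begin{enumerate}
\item[(A2)] If $F_i$ is not averaging, then \eqref{monotone} holds at $\psi_{i-1}$, with $c_0$ independent of $i$.
\item[(A3)] The map $w\mapsto\xi_w$ is not constant on the support of $W_2$.
\end{enumerate}

\noindent
Assumption (A3) says that a weight affects how a neuron of layer 2 responds to an input. For $i\ge3$ we write $d_i,e_i^\pm,w_i^\pm,a_i,\kappa_i$ for the quantities of Section~\ref{aggregation} at the point $\psi_{i-1}$.

Fix numbers $\alpha_n\ge n^{-1/2}$ that tend to $0$. An \emph{NN with $n$ inputs and $\rho\ge3$ layers} is required to satisfy the following.

\begin{enumerate}
\item[(A4)] Layer 1 has $n$ neurons, whose values $X_1,\dots,X_n$ are independent with law $\mu$. Every layer has at most $\zeta(n)$ neurons. Layer $\rho$ has one neuron, whose value is denoted by $\Out$.
\item[(A5)] A neuron of layer $i\ge2$ has a weight $w_j$ for each neuron $j$ of layer $i-1$. If those neurons have values $v_1,\dots,v_m$, its value is $F_i(g_i(v_1,w_1),\dots,g_i(v_m,w_m))$.
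\item[(A6)] The list of weights of every such neuron is $\alpha_n$-accurate.
\end{enumerate}

\noindent
At fixed depth, the assumption on the weights in \cite{Kop} implies (A6) for large $n$, with some $\alpha_n\to0$.

For each $i$ and each large $m$ we fix a \emph{standard list} of length $m$. Its entries lie in the support of $W_i$, at points where $W_i>0$. The first and last $\lfloor m^{1/4}\rfloor$ entries are within $1/m$ of the left and right endpoint of the support. Every other entry, say the $j$th, is within $1/m$ of the $j/m$-quantile. This list is $O(m^{-3/4})$-accurate. An NN is \emph{standard} if its hidden layers have $n$ or $2n$ neurons and every list of weights is a permutation of a standard list. If the $W_i$ are continuous, standard NNs satisfy the assumptions on widths and weights in \cite{Kop}.

\begin{defin}
The architecture is \emph{contracting} if $\limsup_i\max(|a_i|,\kappa_i)<1$. It is \emph{expanding} if one of the sequences $(\kappa_i)$ and $(|a_i|)$, call it $(\lambda_i)$, has no zero term, and $\liminf\lambda_i$ exceeds both $1$ and the upper limit of the other sequence. In that case put $K_2:=1$ and $K_\rho:=\lambda_3\cdots\lambda_\rho$.
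\end{defin}

\noindent
The case $\lambda_i=\kappa_i$ is the one that the limit maps cannot detect. Let
\[
P_n(\rho,\eps):=\sup\PP\big(|\Out-\psi_\rho|\ge\eps\big),
\]
where the supremum is over all NNs with $n$ inputs and $\rho$ layers.

\begin{theor}\label{contracting}
If the architecture is contracting, there is $c>0$ such that for every $\eps\in(0,1)$ and all sufficiently large $n$ we have $\sup_\rho P_n(\rho,\eps)\le e^{-c\eps^2n}$.
\end{theor}

\noindent
We next define the constant in the best exponent. Let $D_i:[0,1]\to\mathbb R$ be the quantile function of $d_i(w)$ when $w$ has density $W_i$. Given $\rho$, start from $N_\rho=A_\rho=1$, write $p_i^\pm:=(N_i\pm A_i)/2$, and define, for $i=\rho,\dots,3$,
\begin{equation}\label{recursion}
\begin{split}
A_{i-1}&:=a_iA_i,\\
N_{i-1}&:=\int_0^1\big|p_i^+D_i(u)-p_i^-D_i(1-u)\big|\,du+(|e_i^+|+|e_i^-|)N_i .
\end{split}
\end{equation}
By induction $N_i\ge|A_i|$, so $p_i^\pm\ge0$. Put
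\begin{equation}\label{V}
V_\rho:=\max_\pi\int\big\|p_2^+\xi_w-p_2^-\xi_{w'}\big\|_{L^2(\mu)}^2\,\pi(dw,dw'),
\end{equation}
where $\pi$ ranges over the couplings of $W_2$ with itself. Finally, let
\[
\sigma_n:=\begin{cases}n^{-1/2}&\text{if }e_3^+=e_3^-=0,\\ (\log n/n)^{1/2}&\text{otherwise,}\end{cases}
\qquad\quad\delta_n:=\max(\alpha_n,\sigma_n).
\]

\begin{theor}\label{exponent}
Let the architecture be expanding. Then $V_\rho\asymp K_\rho^2$, and there are $C,\eps_0>0$ with the following property. If $0<\eps<\eps_0$ and $K_{\rho_n}\delta_n\to0$, then for all sufficiently large $n$,
\[
\exp\Big(-(1+C\eps)\frac{\eps^2n}{2V_{\rho_n}}\Big)\le P_n(\rho_n,\eps)\le\exp\Big(-(1-C\eps)\frac{\eps^2n}{2V_{\rho_n}}\Big).
\]
The lower bound holds already for standard NNs. For a fixed depth $\rho$, the same bounds hold for every architecture with $\kappa_3\cdots\kappa_\rho>0$, with $C$ and $\eps_0$ then depending on $\rho$.
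\end{theor}

\noindent
We say that \emph{concentration holds up to depth $\bar\rho_n$} if $\max_{\rho\le\bar\rho_n}P_n(\rho,\eps)\to0$ for every $\eps>0$.

\begin{theor}\label{threshold}
Let the architecture be expanding.
\begin{enumerate}
\item[(a)] If $K_{\bar\rho_n}\delta_n\to0$, then concentration holds up to depth $\bar\rho_n$.
\item[(b)] The converse is true if $\alpha_n=O(\sigma_n)$, and also if $\phi_0$ is not constant on the support of $W_2$.
\item[(c)] If $K_{\bar\rho_n}/\sqrt n\not\to0$, there are standard NNs with at most $\bar\rho_n$ layers such that $\Var(\Out)\not\to0$.
\end{enumerate}
\end{theor}

\noindent
For averaging layers, going further beyond the threshold does not restore concentration, however large the depth.

\begin{theor}\label{persistence}
Suppose that all $F_i$ are averaging, that all $\kappa_i>0$, and that $\limsup|a_i|<1<\liminf\kappa_i$. If $\liminf K_{\rho_n}/\sqrt n>0$, there are standard NNs with exactly $\rho_n$ layers such that $\liminf\Var(\Out)>0$.
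\end{theor}

\begin{cor}\label{homogeneous}
Suppose that all layers $i\ge3$ have the same design, and that $\psi_i\to\psi$ with $|T'(\psi)|<1$. Let $\kappa$ be given by \eqref{a and kappa} at $\psi$. If $\kappa<1$, concentration holds up to every depth. If $\kappa>1$, all $\kappa_i>0$, and $\alpha_n=O(\sigma_n)$, then concentration holds up to depth $\bar\rho_n$ if and only if
\[
\frac{\log(1/\sigma_n)}{\log\kappa}-\bar\rho_n\to\infty .
\]
\end{cor}

\begin{exam}\label{tanh} {\bf (Three different boundaries)}
For all $i$ let $g_i(v,w)=vw$ and $F_i=\tanh(\beta\,\av)$, where $\beta>0$, and let $W_i$ be uniform on $[-\frac12,1]$. Let $\mu$ have mean $0$ and variance $\sigma^2>0$, and let $\alpha_n=n^{-1/2}$. Then $\psi_i=0$ and $d_i(w)=\beta w$, so
\[
a_i=\frac\beta4,\qquad\kappa_i=\frac{3\beta}8,\qquad\int|d_i(w)|W_i(w)\,dw=\frac{5\beta}{12}.
\]
The limit map has an attracting fixed point at $0$ for $\beta<4$. The operator norms show that the layers are contractions for $\beta<12/5$. The true boundary is $\beta=8/3$. For $\beta=3$, concentration breaks down at depth $\log n/(2\log(9/8))+O(1)$. In this example \eqref{recursion} and \eqref{V} read
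\[
A_{i-1}=\frac\beta4A_i,\qquad N_{i-1}=\beta\Big(\frac{3N_i}8+\frac{A_i^2}{24N_i}\Big),\qquad V_\rho=\frac{\beta^2\sigma^2}{16}\big(3N_2^2+A_2^2\big).
\]
\end{exam}

\begin{exam} {\bf (The necessity of a rate in (A6))}
In the previous example, let $W_i$ instead be uniform on $[-1,1]$, let $\beta>2$, and let $\mu$ have nonzero mean. Then $\psi_i=a_i=0$, $\kappa_i=\beta/2$, and $\phi_0$ is not constant. Given any $\bar\rho_n\to\infty$, take $\alpha_n=\max(n^{-1/2},(2/\beta)^{\bar\rho_n})$. By Theorem~\ref{threshold}(b), concentration does not hold up to depth $\bar\rho_n$. So if no rate is prescribed, as in \cite{Kop}, bounded depth is necessary for this architecture. For contracting architectures the bound on the depth can be dropped altogether.
\end{exam}

\section{Proofs}

\noindent
We first solve the linear extremal problem. We then compare an NN with its linearization and construct the worst wiring.

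\subsection{The linear problem}

Call a matrix $M$ \emph{$i$-admissible} if there is a partition of $[0,1]$ into measurable sets $I_j$, one for each column and possibly empty, such that every row $b$ has the form
\[
M_{bj}=\int_{I_j}D^b(u)\,du+e_i^+\nu_{bj}^++e_i^-\nu_{bj}^- .
\]
Here $D^b$ has the same distribution as $D_i$, and $\nu_b^\pm$ are probability vectors. Every row has sum $a_i$.

\begin{lem}\label{linear}
Let $y$ be a row vector with sum $A_i$ and $\|y\|_1\le N_i$. Then $y$ is a convex combination of vectors $p_i^+\one_b-p_i^-\one_{b'}$. If $i\ge3$ and $M$ is $i$-admissible, then $yM$ has sum $A_{i-1}$ and $\|yM\|_1\le N_{i-1}$.
\end{lem}

\begin{proof}
Add the mass $(N_i-\|y\|_1)/2$, at one coordinate, to both the positive and the negative part of $y$. This gives $y=p_i^+\nu-p_i^-\nu'$ with probability vectors $\nu,\nu'$. The coefficients $\nu_b\nu'_{b'}$ prove the first claim.

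The sum of $yM$ is $a_iA_i$. To bound its norm we may, by convexity, take $y=p_i^+\one_b-p_i^-\one_{b'}$. Then
\[
\|yM\|_1\le\int_0^1|p_i^+D^b-p_i^-D^{b'}|\,du+(|e_i^+|+|e_i^-|)N_i .
\]
For bounded random variables $U,U'$ we have
\[
\EE|U-U'|=\int\big(\PP(U\le z)+\PP(U'\le z)-2\PP(U\le z,U'\le z)\big)\,dz .
\]
Given the two marginals, the last probability is smallest, for every $z$, when the variables are oppositely ordered. Comparing with \eqref{recursion} gives $\|yM\|_1\le N_{i-1}$.
\end{proof}

Thus, if each $M_i$ is $i$-admissible, every row of $M_\rho\cdots M_{s+1}$ has sum $A_s$ and $\ell_1$-norm at most $N_s$. To estimate $N_s$, write
\[
p_i^+D_i(u)-p_i^-D_i(1-u)=N_i\,\frac{D_i(u)-D_i(1-u)}2+A_i\,\frac{D_i(u)+D_i(1-u)}2 .
\]
The first fraction has $L^1$-norm $\int_{1/2}^1D_i-\int_0^{1/2}D_i=\min_z\int|D_i-z|$. The substitution $u\mapsto1-u$ changes its sign and preserves the second fraction. The triangle inequality therefore gives
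\[
\kappa_iN_i\le N_{i-1}\le\kappa_iN_i+C|A_i| .
\]
Iterating, and recalling that $N_s\ge|A_s|$, we get
\[
\max\Big(\prod_{s<j\le\rho}\kappa_j,\prod_{s<j\le\rho}|a_j|\Big)\le N_s\le\prod_{s<j\le\rho}\kappa_j+C\sum_{s<i\le\rho}\ \prod_{s<j<i}\kappa_j\prod_{i<j\le\rho}|a_j| .
\]
In the contracting case this yields
\begin{equation}\label{decay}
N_s\le C\theta^{\rho-s}.
\end{equation}
In the expanding case, the $i$th term of the sum is at most $C\theta^{\rho-i}K_\rho/K_s$ if $(\lambda_j)=(\kappa_j)$, and at most $C\theta^{i-s}K_\rho/K_s$ if $(\lambda_j)=(|a_j|)$. Hence, for all $2\le s\le\rho$,
\begin{equation}\label{growth}
N_s\asymp K_\rho/K_s,\qquad K_s\le C\theta^{\rho-s}K_\rho,\qquad K_{s+1}\le CK_s .
\end{equation}

The product coupling in \eqref{V} shows that $V_\rho$ is at least $(p_2^+)^2+(p_2^-)^2$ times the variance of the $L^2(\mu)$-valued variable $\xi_w$, where $w$ has density $W_2$. This variance is positive by (A3). So $V_\rho\asymp N_2^2\asymp K_\rho^2$.

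The proof of Theorem~\ref{exponent} uses expansion only through \eqref{growth}. For bounded indices, \eqref{growth} holds with $\lambda_j=\kappa_j$ as soon as these numbers are positive. The assertion about fixed depth therefore needs no separate proof.

\subsection{Linearization, and proof of Theorem~\ref{contracting}}

Consider an NN. Let $x_i$ be the vector of values in layer $i$, with $\psi_i$ subtracted from each entry.

Let $w_1,\dots,w_m$ be the weights of a neuron in layer $i\ge3$, and let $I_1,\dots,I_m$ be the equal subintervals of $[0,1]$. By (A6) there is a function $\omega$ on $[0,1]$ with distribution $W_i$ such that $\sum_j\int_{I_j}|\omega-w_j|\le\alpha_n$. In Lemma~\ref{one neuron} we may thus replace $d_i(w_j)/m$ by $\int_{I_j}d_i\circ\omega$. This gives
\begin{equation}\label{step}
x_i=M_ix_{i-1}+O(\|x_{i-1}\|^2+\alpha_n),
\end{equation}
where $M_i$ is $i$-admissible for the partition into equal intervals. The matrix $M_i$ may depend on the input.

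For a neuron $b$ of layer 2, with weights $w_{1b},\dots,w_{nb}$, put
\[
S_b:=\frac1n\sum_k\xi_{w_{kb}}(X_k).
\]
Let $R$ be the largest absolute difference, over $b$ and $l$, between the average $\frac1n\sum_kf_{2,l}(g_2(X_k,w_{kb}))$ and its expectation. Taylor's formula gives
\begin{equation}\label{layer 2}
x_2=S+O(R^2+\alpha_n),\qquad\|S\|\le CR .
\end{equation}
There are polynomially many averages, so Lemma~\ref{tails}(a) and a union bound give
\begin{equation}\label{R}
\EE R\le C\sqrt{\log n/n},\qquad\PP(R\ge\EE R+t)\le e^{-ct^2n}.
\end{equation}

Now let the architecture be contracting, and suppose that $\|x_2\|\le t$ and $\alpha_n\le t$. If $\|x_i\|\le Bt$ for $2\le i<j$, then \eqref{step}, together with \eqref{decay} for depth $j$, gives $\|x_j\|\le Ct+CB^2t^2$. For a large constant $B$ and all small $t$, induction yields $\|x_j\|\le Bt$ for every $j$. Take $t$ to be a small constant multiple of $\eps$ and apply \eqref{layer 2} and \eqref{R}. This proves Theorem~\ref{contracting}.

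From here until the proof of Corollary~\ref{homogeneous}, the architecture is expanding.

\begin{lem}\label{perturbation}
Let $s\in\{2,3\}$. Suppose that $x_i=M_ix_{i-1}+z_i$ for $s<i\le\rho$, where $M_i$ is $i$-admissible. Suppose also that $\|x_s\|\le t$, that $\alpha\le t$, and that for every such $i$,
\[
\|x_{i-1}\|\le BK_{i-1}t\quad\Longrightarrow\quad\|z_i\|\le C_0(B^2K_i^2t^2+\alpha).
\]
If $B$ is large in terms of $C_0$, and $K_\rho t$ is small in terms of $B$ and $C_0$, then
\[
x_\rho=M_\rho\cdots M_{s+1}x_s+O(K_\rho^2t^2+K_\rho\alpha),
\]
with a constant that also depends on $B$ and $C_0$.
\end{lem}

\begin{proof}
Suppose that $\|x_i\|\le BK_it$ for $s\le i<j$. By \eqref{growth},
\[
\|x_j-M_j\cdots M_{s+1}x_s\|\le CC_0\sum_{s<i\le j}\frac{K_j}{K_i}(B^2K_i^2t^2+\alpha)\le CC_0(B^2K_j^2t^2+K_j\alpha).
\]
Therefore $\|x_j\|\le C(1+C_0+C_0B^2K_\rho t)K_jt\le BK_jt$, and the induction continues.
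\end{proof}

\subsection{The worst wiring}

The next lemma shows that the bound of Lemma~\ref{linear} is attained, up to small errors, in all layers at once.

\begin{lem}\label{amplifier}
Let $n$ be large, $s\in\{2,3\}$, $\rho>s$, $t\ge n^{-1/2}$, and let $K_\rho t$ be sufficiently small. One can give each of $n$ neurons in layer $s$ a type, $+$ or $-$, and build layers $s+1,\dots,\rho$ from permuted standard lists of length $n$, so that the following holds. If all neurons of type $\pm$ in layer $s$ have the value $\psi_s+y^\pm$, where $|y^\pm|\le t$, then
\[
\Out=\psi_\rho+p_s^+y^+-p_s^-y^-+O(K_\rho^2t^2+K_\rho n^{-3/4}).
\]
\end{lem}

\begin{proof}
Every layer will have two types of neurons, and neurons of the same type will have identical weights. The output neuron has type $+$.

Fix $s<i\le\rho$. The function $p_i^+D_i(u)-p_i^-D_i(1-u)$ is nondecreasing. Let $I_+$ be the interval on which it is nonnegative, and let $I_-$ be the complement. Define an $i$-admissible $2\times2$ matrix $M_i$ for this partition as follows.
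\begin{itemize}
\item Row $+$ uses the function $D_i(u)$. Each of $e_i^+,e_i^-$ is placed in column $+$ if it is nonnegative, and in column $-$ otherwise.
\item Row $-$ uses the function $D_i(1-u)$. Each of $e_i^+,e_i^-$ is placed in the column opposite to the one used in row $+$.
\end{itemize}
In the product $(p_i^+,-p_i^-)M_i$, all contributions to column $+$ are nonnegative, and all contributions to column $-$ are nonpositive. Its $\ell_1$-norm is thus exactly $N_{i-1}$, and its sum is $A_{i-1}$. Hence
\begin{equation}\label{exact}
(p_i^+,-p_i^-)M_i=(p_{i-1}^+,-p_{i-1}^-).
\end{equation}

We now realize $M_i$ approximately. Order the standard list so that $d_i(w_1)\le\dots\le d_i(w_n)$. The step function with these values is within $O(n^{-3/4})$ of $D_i$ in $L^1$. Give neuron $j$ of layer $i-1$ the type $+$ if $j/n\in I_+$, and the type $-$ otherwise. In layer $i$, a neuron of type $+$ gives neuron $j$ the weight $w_j$, and a neuron of type $-$ gives it the weight $w_{n+1-j}$.

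If $F_i$ is not averaging, we make a correction. Let $\alpha=O(n^{-3/4})$ be the accuracy of the standard lists, and put $\eta_i=C_1(BK_{i-1}t+\alpha)$, with $B$ chosen below. Let $k_i$ be the number of weights within $\eta_i$ of $w_i^+$ or $w_i^-$. As the densities are uniformly bounded, $k_i/n=O(\eta_i+n^{-3/4})$. When $K_\rho t$ is small, these two groups of weights are disjoint and $2k_i\le n$. Change the types of at most $k_i$ neurons of layer $i-1$ so that each type occurs at least $k_i$ times. Then, in each of the two orderings, use at most $k_i$ transpositions to move the weights near $w_i^\pm$ onto neurons whose type is the column in which $e_i^\pm$ was placed.

Let $y_i\in\mathbb R^2$ contain the deviations from $\psi_i$ of the two types in layer $i$, and suppose that $\|y_{i-1}\|\le BK_{i-1}t$. By Lemma~\ref{one neuron}, the vectors $\nu^\pm$ are carried by neurons of the prescribed types. The correction changes the average term by $O(\|y_{i-1}\|k_i/n)$. Hence
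\[
\|y_i-M_iy_{i-1}\|\le C_0(B^2K_i^2t^2+n^{-3/4}),
\]
where $C_0$ does not depend on $B$. Choose $B$ as in Lemma~\ref{perturbation}. Since $(p_\rho^+,p_\rho^-)=(1,0)$, that lemma and \eqref{exact} give the result.
\end{proof}

We also need two types in layer 2. Every coupling $\pi$ of $W_2$ with itself is within distance $o(1)$, uniformly in $\pi$, of the distribution of the pairs formed by two orderings of the standard list. Indeed, divide each marginal into $\lfloor n^{1/3}\rfloor$ intervals of equal mass. Match entries of the list according to the rounded masses of the resulting rectangles, and match the $O(n^{2/3})$ remaining entries arbitrarily.

Use the two orderings as the types in layer 2, and let $S_+,S_-$ be the corresponding sums. Their deviations satisfy
\begin{equation}\label{two types}
y^\pm=S_\pm+O(R^2+n^{-3/4}),\qquad\PP(R>t)\le Ce^{-ct^2n}.
\end{equation}
If $\pi$ attains the maximum in \eqref{V}, then
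\begin{equation}\label{U}
U:=p_2^+S_+-p_2^-S_-\qquad\text{satisfies}\qquad\Var(U)=(1+o(1))V_\rho/n .
\end{equation}
Moreover, $U$ is a sum of $n$ independent centered variables bounded by $CK_\rho/n$.

\subsection{Proof of Theorem~\ref{exponent}}

Write $\rho=\rho_n$, $K=K_\rho$ and $V=V_\rho$. Put $t=L\eps/K$. Choose the constant $L$ so large that every bound $e^{-ct^2n}$ below is at most $e^{-\eps^2n/V}$, and then choose $\eps_0$ small. Note that $K\ge c$, that $\delta_n=o(t)$, and that $n/V\to\infty$.

\medskip\noindent
{\bf Upper bound.}
Fix an NN. Let $\mathcal R$ be the set of all $3$-admissible rows for the partition into as many equal intervals as there are neurons in layer 2. This set does not depend on the input. Put
\[
Y:=\sup_{y\in\mathcal R}|yS|,\qquad Z:=\sup_{y,y'\in\mathcal R}|(p_3^+y-p_3^-y')S|\le N_3Y .
\]
Both suprema may be taken over countable dense subsets. We have
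\[
Y\le C\,\av_b|S_b|+(|e_3^+|+|e_3^-|)\|S\| .
\]
Hence $\EE Y\le C\sigma_n$ and $\EE Z\to0$. Changing one input changes $Y$ by $O(1/n)$. So, outside an event of probability $2e^{-ct^2n}$, we have $Y\le t$ and $R^2\le2t^2+C\log n/n$.

On this good event, \eqref{step} and \eqref{layer 2} give $x_3=M_3S+O(t^2+\alpha_n)$, and in particular $\|x_3\|\le2t$. By Lemma~\ref{linear}, the row $M_\rho\cdots M_4$, read as $1$ if $\rho=3$, is a convex combination of vectors $p_3^+\one_b-p_3^-\one_{b'}$. Lemma~\ref{perturbation} now shows that
\begin{equation}\label{upper}
|\Out-\psi_\rho|\le Z+O(K^2t^2+K\alpha_n)\le Z+C\eps^2 .
\end{equation}

By Lemma~\ref{linear} again, each row $p_3^+y-p_3^-y'$ is a convex combination of vectors $p_2^+\one_b-p_2^-\one_{b'}$. Each sum in the definition of $Z$ therefore has terms bounded by $CK/n$. Its variance is at most
\[
\max_{b,b'}\frac1{n^2}\sum_k\big\|p_2^+\xi_{w_{kb}}-p_2^-\xi_{w_{kb'}}\big\|^2_{L^2(\mu)}\le(1+C\alpha_n)\frac Vn ,
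\]
because the distribution of the pairs $(w_{kb},w_{kb'})$ is within $2\alpha_n$ of a coupling of $W_2$ with itself. Since $K\le CV$, Lemma~\ref{tails}(b) gives
\[
\PP(Z\ge\eps-C\eps^2)\le\exp\Big(-(1-C'\eps)\frac{\eps^2n}{2V}\Big).
\]
With \eqref{upper} this proves the upper bound. The probability of the exceptional event is absorbed because $n/V\to\infty$.

\medskip\noindent
{\bf Lower bound.}
Use the two types from \eqref{U}, followed by the wiring of Lemma~\ref{amplifier} with $s=2$ and $Ct$ in place of $t$. If $R\le t$, then $\Out-\psi_\rho\ge U-C\eps^2$. Put $x=\eps+C\eps^2$. We estimate $\PP(U\ge x)$ by Cram\'er's change of measure.

Let $v=\Var(U)$ and $\Lambda(\tau)=\log\EE e^{\tau U}$. For $0\le\tau\le2\eps/v$, every summand of $\tau U$ is $O(\eps)$. Tilting thus changes the variance of each summand by a factor $1+O(\eps)$, and $\Lambda''(\tau)=(1+O(\eps))v$. Choose $\tau$ with $\Lambda'(\tau)=x+\eps^2$. Since $v\to0$, the tilted probability that $x\le U\le x+2\eps^2$ is at least $1/2$ for large $n$. Hence
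\[
\PP(U\ge x)\ge\tfrac12e^{\Lambda(\tau)-\tau(x+2\eps^2)}=\tfrac12\exp\Big(-(1+O(\eps))\frac{\eps^2}{2v}\Big).
\]
Subtracting $\PP(R>t)\le Ce^{-\eps^2n/V}$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{threshold}}

Part (a) follows from Theorem~\ref{exponent}, since $K_\rho\le CK_{\bar\rho_n}$ for $\rho\le\bar\rho_n$.

For (b) and (c) we work along a subsequence, with a scale $\delta=\delta(n)$ such that $K_{\bar\rho_n}\delta\ge c$. For (c) the scale is $n^{-1/2}$. For (b) we may assume that either $\alpha_n=O(\sigma_n)$ or $\alpha_n/\sigma_n\to\infty$, and the scale is $\sigma_n$ or $\alpha_n$ respectively. For every small $\tau>0$, \eqref{growth} gives depths $\rho\le\bar\rho_n$, tending to infinity, with $c\tau\le K_\rho\delta\le\tau$.

In each case we construct two types in a layer $s\in\{2,3\}$ such that, with probability bounded away from $0$,
\begin{equation}\label{seed}
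|y^\pm|\le L\delta\qquad\text{and}\qquad|p_s^+y^+-p_s^-y^-|\ge cN_s\delta .
\end{equation}
Here $c$ and $L$ do not depend on $\tau$. Lemma~\ref{amplifier} then gives $|\Out-\psi_\rho|\ge c\tau-CL^2\tau^2-o(1)$. For a small fixed $\tau$ this is bounded away from $0$, as required.

\medskip\noindent
\emph{Case 1: $\delta=n^{-1/2}$.}
Take $s=2$ and the types from \eqref{U}. By the central limit theorem, each of the events $\pm U\ge\sqrt{V_\rho/n}$ has probability at least $0.15$ for large $n$. By \eqref{two types}, we can choose $L$ so that $|y^\pm|\le L\delta$ with probability at least $0.95$. Thus \eqref{seed} holds with each of the two signs. The output then deviates in both directions with probability bounded away from $0$, which also proves (c).

\medskip\noindent
In the other two cases we find one type whose deviation has absolute value $\asymp\delta$, and one whose deviation is $o(\delta)$, with probability tending to $1$. We assign the first type to the larger of $p_s^+$ and $p_s^-$, which is at least $N_s/2$. This gives \eqref{seed}.

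\medskip\noindent
\emph{Case 2: $\delta=\sigma_n=\sqrt{\log n/n}$.}
Say that $e_3^+\ne0$; the minimum is treated symmetrically. By (A3), the standard list of layer 2 contains at least $cn$ disjoint pairs of weights $w,w'$ with $\|\xi_w-\xi_{w'}\|_{L^2(\mu)}\ge c$. Let layer 2 have $n$ neurons, of which $\lfloor n^{1/4}\rfloor$ are called special. The others use the standard order. Each special neuron exchanges the two weights of each pair with probability $1/2$, all choices being independent. For special $b$,
\[
S_b=S_0+\frac1n\sum_j\pm H_j .
\]
Here the signs are independent, $S_0$ does not depend on $b$, and $\EE S_0^2=O(1/n)$. The $H_j$ are independent bounded functions of the input with $\EE H_j^2\ge c$.

With probability tending to $1$ we have $\sum_jH_j^2\ge cn$. Given such an input, the Berry--Esseen theorem shows that $\sum_j\pm H_j$ exceeds $\frac12(\log n\sum_jH_j^2)^{1/2}$ with probability $n^{-1/8+o(1)}$. The same holds for its negative. So, with probability tending to $1$, some special neuron has deviation at least $c\delta$ and another has deviation at most $-c\delta$. By Fubini's theorem we can fix the signs so that this remains true. With probability tending to $1$, all deviations in layer 2 are also $O(\delta)$, and the common deviation of the other neurons is $o(\delta)$.

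Take $s=3$. The first type gives the special neurons the $\lfloor n^{1/4}\rfloor$ weights at the end of the standard list that is next to $w_3^+$. Since $\partial_1g_3(\psi_2,w_3^+)\ne0$, its maximum exceeds $g_3(\psi_2,w_3^+)$ by an amount $\asymp\delta$. By the proof of Lemma~\ref{one neuron}, its minimum and its averages are within $o(\delta)$ of their limits. As $\partial_{\ell+1}h_3\ne0$, its deviation has absolute value $\asymp\delta$. The second type gives the special neurons weights from the middle of the list. Its deviation is $o(\delta)$ by Lemma~\ref{one neuron}.

\medskip\noindent
\emph{Case 3: $\delta=\alpha_n$ and $\alpha_n/\sigma_n\to\infty$.}
By hypothesis there are $w,w'$ in the support of $W_2$ with $\phi_0(w)\ne\phi_0(w')$. Take $s=2$. For the first type, replace $\lfloor n\alpha_n/4\rfloor$ entries of the standard list that are close to $w$ by entries close to $w'$. The new list is $\alpha_n$-accurate for large $n$. The average of $\phi_0$ over it has changed by an amount of order $\alpha_n$, while the random fluctuation has order $n^{-1/2}=o(\alpha_n)$. By Taylor's formula the deviation has absolute value $\asymp\delta$. The second type uses the standard list. \qed

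\subsection{Proof of Theorem~\ref{persistence}}

We first shrink the difference between two types and then amplify it. The depth may be arbitrarily large, so the errors must now be multiplicative.

Let each hidden layer have $m=2n$ neurons, half of each type. In layer 2 use two orderings that approximate the product coupling. For each $i\ge3$ choose a set $H$ containing half of the indices of the standard list. A neuron of layer $i$ puts the weights indexed by $H$ on the neurons of its own type. The values of the two types then evolve by
\[
(v^+,v^-)\mapsto\big(\Psi_i(v^+,v^-),\Psi_i(v^-,v^+)\big),
\]
where the functions $\Psi_i$ have uniformly bounded $C^2$-norms.

Put $\bar\psi_2=\psi_2$ and $\bar\psi_i=\Psi_i(\bar\psi_{i-1},\bar\psi_{i-1})$. This sequence does not depend on the sets $H$. Lemma~\ref{one neuron} and $\limsup|a_i|<1$ give $\bar\psi_i=\psi_i+O(n^{-3/4})$, uniformly in $i$. Hence
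\begin{align*}
\gamma_i&:=(\partial_1\Psi_i-\partial_2\Psi_i)(\bar\psi_{i-1},\bar\psi_{i-1})\\
&=\frac1m\sum_{j\in H}d_i(w_j)-\frac1m\sum_{j\notin H}d_i(w_j)+O(n^{-3/4}).
\end{align*}
If $H$ indexes the largest values of $d_i$, then $\gamma_i=\kappa_i+O(n^{-3/4})$. Call this the first choice. Exchanging one index at a time leads from $H$ to its complement and changes the main term in steps of size $O(1/n)$. So there is a second choice, with $\gamma_i=\frac12\min(1,\inf_j\kappa_j)+o(1)$.

Use the second choice for $3\le i\le s$ and the first for $s<i\le\rho=\rho_n$. Put $\Gamma_2=1$ and $\Gamma_i=\gamma_3\cdots\gamma_i$. If $s=\rho$, then $\Gamma_\rho\le1$. If $s=2$, then $\Gamma_\rho\ge c\sqrt n$: for $\rho\le\sqrt n$ we have $\Gamma_\rho=(1+o(1))K_\rho$, and otherwise $\Gamma_\rho\ge c(1+c)^{\sqrt n}$. Changing $s$ by one changes $\Gamma_\rho$ by a bounded factor. So for each small $\tau>0$ and all large $n$ we can choose $s$ with
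\[
c\tau\sqrt n\le\Gamma_\rho\le\tau\sqrt n .
\]
The numbers $\Gamma_i$ first decrease and then increase geometrically, up to constant factors. Hence $\sum_{i\le\rho}\Gamma_i\le C\tau\sqrt n$.

Let $\Delta_i=v_i^+-v_i^-$ and $r_i=\max_\pm|v_i^\pm-\bar\psi_i|$. The mean value theorem gives
\begin{align*}
\Delta_i&=(\gamma_i+O(r_{i-1}))\Delta_{i-1},\\
r_i&\le\big(|a_i|+O(r_{i-1}+n^{-3/4})\big)r_{i-1}+C|\Delta_{i-1}| .
\end{align*}
Suppose that $r_2\le L/\sqrt n$. As long as $\sum_{j<i}r_j$ stays below a suitable small constant, the first relation shows that $\Delta_j$ is within a factor $2$ of $\Gamma_j\Delta_2$ for all $j\le i$. Since $\limsup|a_j|<1$, the second relation then gives
\[
\sum_{j\le i}r_j\le C\Big(r_2+\sum_{j<i}|\Delta_j|\Big)\le CL\tau .
\]
If $\tau$ is small in terms of $L$, the induction therefore continues up to $\rho$.

By \eqref{two types} and (A3), $\sqrt n\,\Delta_2$ tends in law to a nondegenerate centered normal variable. Choose $L$ large and then $\tau$ small. Each of the events $\pm\Delta_\rho\ge c\tau$ then has probability bounded away from $0$. So at least one of $v_\rho^+$ and $v_\rho^-$ has variance bounded away from $0$, and we give the output neuron that type. \qed

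\subsection{Proof of Corollary~\ref{homogeneous}}

Since $|T'(\psi)|<1$, the convergence $\psi_i\to\psi$ is geometric. The quantities in \eqref{a and kappa} are Lipschitz functions of the base point near $\psi$. Hence $a_i\to T'(\psi)$ and $\kappa_i\to\kappa$ geometrically. If $\kappa<1$, Theorem~\ref{contracting} applies. If $\kappa>1$ and all $\kappa_i>0$, the architecture is expanding with $K_\rho\asymp\kappa^\rho$, and Theorem~\ref{threshold} applies. \qed

\begin{rem} {\bf (Other second layers)}
Lemmas~\ref{linear}--\ref{amplifier} are deterministic and involve only the designs from layer 3 on. The proof of Theorem~\ref{contracting} needs only that all neurons of layer 2 are close to one number $\psi_2$. Koponen \cite{Kop} proves this, under her assumptions, for every continuous aggregation function. Theorem~\ref{contracting} therefore extends to all her second layers, including the maximum, with the bound $e^{-cn}$ for some $c>0$ that depends on $\eps$ but not on the depth.
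\end{rem}

\end{document}
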